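# Near-optimal blocks of any fixed size for massive experiments

Claude

*Autonomous unpublished manuscript*

## Abstract

Experiments with several treatment arms call for blocks of exactly $k$ similar units. Optimal blocks can be computed when $k=2$. For larger blocks, the guarantees available in massive samples have come from letting block sizes vary and controlling only the worst block. We show that neither concession is necessary in principle. For Euclidean covariates of fixed dimension and any fixed $\epsilon>0$, we give a randomized algorithm that divides $n$ units into blocks of exactly $k$, with total distance to the block centers at most $1+\epsilon$ times the minimum. It runs in $n^{1+o(1)}$ time, uniformly over all block sizes. The problem is also known as equal-size median clustering. The best published approximation scheme for it takes quasi-polynomial time in three or more dimensions. Our proof shows that any suboptimal blocking can be improved by a change that requires very little information to pass between regions of the covariate space.

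## 1. Introduction

An investigator who blocks an experiment hopes to compare treatments among units that are alike [1]. With two arms, the natural design pairs the units so that the total distance within pairs is as small as possible, and the best pairing can be found in polynomial time [2]. With more arms, unequal allocation or a factorial structure, the corresponding design has blocks of some larger size $k$. Such blocks are usually formed by heuristics or integer programming [3, 4].

Higgins, Sävje and Sekhon [5] brought guaranteed blocking to massive experiments by changing the problem in two ways. They required at least $k$ units per block, and they minimized the largest within-block distance. For fixed $k$ and low-dimensional covariates, they obtained a 4-approximation in $O(n\log n)$ time. They noted that their method does not readily carry over to other objectives. Variable sizes also have a statistical price, because a block that cannot be divided evenly among the arms adds variance [6]. Karmakar [7] later gave polynomial-time guarantees for equal blocks, with a ratio that grows with $k$.

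The original problem, with equal sizes and an additive objective, is a case of capacitated median clustering in which there is no spare capacity. Tree embeddings give a logarithmic ratio in polynomial time [8]. Published constant ratios for capacitated clustering relax the capacities or the number of centers [9], including in recent work on fixed dimension [10]. The result closest to ours is due to Cohen-Addad [11]. He obtained a $(1+\epsilon)$-approximation without such relaxations, in polynomial time in the plane and in quasi-polynomial time in higher dimensions. His results also allow spare capacity.

In this paper, we give a $(1+\epsilon)$-approximation for equal blocks in $\mathbb R^d$ that runs in time

$$
n\cdot\exp\Big(O\big(\epsilon^{-d}\,(\log\log n+\log(1/\epsilon))^{d+2}\big)\Big).
$$

The implied constant depends only on $d$, and $k$ may be any divisor of $n$. To our knowledge, this is the first polynomial-time approximation scheme for the problem when $d\ge3$, and the first almost-linear one for unrestricted $k$ even in the plane.

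We build on Arora's dynamic program over a randomly shifted dissection [12], which covers matched pairs, and on its adaptations to clustering [11, 13, 14]. Using an existing solution to guide such a program also appears in [15]. We make progress by decomposing the difference from an optimal solution into cycles, as in classical flow algorithms [16]. The new steps are Lemmas 2 and 3. The first describes the traffic across a region's boundary with a power of $\log\log n$ numbers, where the standard construction uses a power of $\log n$. The second deals with traffic too light for that description to be accurate.

## 2. Blocking as a transportation problem

Once the block centers are chosen, assigning units to them is a transportation problem, which can be solved quickly. The difficulty lies in choosing the centers. Because every block must be exactly full, moving one center can force reassignments throughout the sample.

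### 2.1. The fixed-size blocking problem

Let $u_1,\dots,u_n\in\mathbb R^d$ be the covariates, and let $k$ divide $n$. Distances are Euclidean, which includes the Mahalanobis distance after a linear transformation. Throughout, $d$ is fixed, $0<\epsilon<1$, and constants in $O(\cdot)$ depend only on $d$. Run times count arithmetic operations.

**Definition 1** *A fixed-size blocking $\mathbf b$ is a partition of the units into blocks of exactly $k$. Its cost is*

$$
\operatorname{cost}(\mathbf b)=\frac1k\sum_{V\in\mathbf b}\ \min_{c\in\mathbb R^d}\sum_{i\in V}|u_i-c|. \tag{1}
$$

*The minimum cost is denoted $\lambda$.*

For $k=2$, this is proportional to the usual matched-pair objective.

**Definition 2** *A flow $F$ is a finite collection of arcs $(u,v)$ with $u\ne v$, each carrying a real mass. Its divergence $\partial F$ is the signed measure that adds each arc's mass at $u$ and subtracts it at $v$. Its cost $|F|$ is the sum of absolute mass times length. For a finitely supported signed measure $\nu$ with total zero, the transportation norm is $\|\nu\|=\min\{|F|:\partial F=\nu\}$.*

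Let $\mu$ put mass $1/k$ at each unit. A *center vector* $z$ is a nonnegative integer measure with total $n/k$. A blocking with chosen centers $z$ has a *plan* $X$, which sends mass $1/k$ from each unit to its center. Thus $\partial X=\mu-z$.

We use two published subroutines.

* Given $\nu$ on $m$ points and $\eta>0$, a flow from its positive to its negative part, with cost at most $(1+\eta)\|\nu\|$, can be computed deterministically in time $m(\eta^{-1}\log m)^{O(1)}$ [17]. We write $N(\nu)$ for that cost.
* If $\nu$ is integral, the flow can be made integral in logarithmic time per arc, without increasing its cost [18].

Applied to $k(\mu-z)$, they turn any center vector $z$ into a blocking whose plan costs at most $(1+\eta)\|\mu-z\|$.

### 2.2. A random hierarchy of cells

Let $\xi$ be $\epsilon$ divided by a sufficiently large constant. Appendix A reduces the problem to one in which units and centers lie in $\{0,\dots,\Delta-1\}^d$, where $\Delta=2^{L-1}\ge1/\xi$ and $L=O(\log(n/\xi))$. Until Theorem 3, $\lambda$ denotes the minimum cost of a plan in this lattice problem. Every plan in it costs at most $\sqrt d\,\Delta\lambda$.

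Draw $a$ uniformly from $\{0,\dots,\Delta-1\}^d$. The *root* is $R=-a+\{0,\dots,2^L-1\}^d$. Bisect it repeatedly in every coordinate to obtain *cells*. A cell $C$ of *level* $i$ has side $2^i$ and *size* $\ell(C)=\sqrt d\,2^i$. Its *anchor* is its lowest corner. Cells of level zero are single points.

Cell faces lie on hyperplanes at half-integer coordinates. For $i<L$, any given such hyperplane belongs to the level-$i$ grid with probability $2^{-i}$.

An arc *crosses* a cell if exactly one of its ends lies in the cell. Its *home* is the smallest cell containing both ends. Define

$$
|F|_T=\sum_C\ell(C)\cdot(\text{absolute mass of }F\text{ crossing }C),\qquad
\|\nu\|_T=\sum_C\ell(C)\,|\nu(C)|.
$$

An arc with home $P$ of level $j$ contributes $2\sqrt d\,(2^j-1)$ per unit of mass to $|F|_T$. This lies between its length and $2\ell(P)$, so $|F|\le|F|_T$.

Given $\nu$ with total zero, match positive and negative mass within cells, working upward from level zero. The resulting *tree flow* runs from positive to negative points and crosses each cell $C$ with mass exactly $|\nu(C)|$. If $\nu$ is integral, its arcs can be taken to have unit mass. In particular, $\|\nu\|\le\|\nu\|_T$.

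## 3. An approximation scheme for fixed-size blocking

The algorithm starts from any blocking and improves it in rounds. Its parameters are

$$
D=\lceil\log_2(L^2/\xi)\rceil,\qquad \eta=2^{-D},\qquad s=\lceil\log_2(D/\xi)\rceil,\qquad M=2^{(d+1)D},
$$

$$
p=(1+4d\,2^dD)\,2^{ds},\qquad B=4LM+5.
$$

**Definition 3** *A summary for a cell $C$ is a signed measure $\sigma$ with integer total, supported on at most $p$ anchors of cells that lie within $C$ and at most $D+s$ levels below it. Its values are multiples of $\eta^2/p$ and are at most $B$ in absolute value.*

A summary describes how a proposed change alters the traffic leaving $C$.

### 3.1. The algorithm

Given the current plan $X$, a round proceeds as follows.

1. **Draw** a new hierarchy of cells.

2. **Trim** the plan. For each cell $P$ of positive level, let $m(P)$ be the mass of the arcs of $X$ that have an end in $P$ and cross one of the $d$ hyperplanes bisecting $P$. Call $P$ *crowded* if $m(P)>M$. Delete the arcs with crowded homes, and call the remaining flow $\hat X$.

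3. **Round** the nonnegative measure $\mu-\partial\hat X$ to a center vector $\hat z$ by systematic sampling [19]. That is, order the points so that every cell is an interval, add a common uniform number from $[0,1)$ to the cumulative masses, round down, and take successive differences. Put $\rho=\mu-\partial\hat X-\hat z$.

4. **Fill** a table $W(C,\sigma)$, indexed by cells and their summaries, from level zero upward. Let $\beta_C$ be the divergence of the arcs of $\hat X$ with both ends in $C$. For a single point $v$, set $W(\{v\},\sigma)=0$ if $\hat z(v)-\sigma(v)\ge0$, and $\infty$ otherwise. For a larger cell, take the best of two options.

   * *Keep* its centers, at cost $N(\beta_C-\sigma)$. This is allowed when $\sigma(C)=0$.
   * *Split* it. Choose summaries $\sigma_{C'}$ for its children with $\sum_{C'}\sigma_{C'}(C')=\sigma(C)$, at cost

$$
\sum_{C'}W(C',\sigma_{C'})+N\Big(\beta_C-\sum_{C'}\beta_{C'}+\sum_{C'}\sigma_{C'}-\sigma\Big). \tag{2}
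$$

5. **Update** the centers. Trace back the choices attaining $W(R,0)$. Set $w(v)=-\sigma(v)$ at each single point reached, and $w=0$ elsewhere. Project the centers $\hat z+w$ onto the cube containing the sample, and compute a blocking for them.

Run $T=\lceil2L\ln(\sqrt d\,\Delta/\xi)\rceil$ rounds. Repeat the whole procedure independently $\lceil\log_2n\rceil$ times, and return the blocking with the cheapest plan.

Informally, the algorithm handles three kinds of traffic. Very heavy traffic can be cut, because rounding the number of blocks on either side is cheap by comparison. Moderate traffic is described by summaries. Where traffic is very light, the centers inside a cell can wait for another round, and the transportation subroutine does the work.

### 3.2. Validity and complexity

**Theorem 1 (Validity)** *Each round returns a fixed-size blocking whose plan costs at most $(1+\eta)\big(W(R,0)+\|\rho\|_T\big)$.*

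*Proof.* We claim that each finite entry yields an integer measure $w$ on $C$ such that

$$
\hat z+w\ge0\text{ on }C,\qquad w(C)=-\sigma(C),\qquad \|\beta_C-\sigma-w\|\le W(C,\sigma).
$$

This is immediate for single points and for the keep option. For a split, $\beta_C-\sigma-w$ is the sum of the children's measures $\beta_{C'}-\sigma_{C'}-w|_{C'}$ and the argument of $N$ in (2). The claim follows by induction and the triangle inequality.

The keep option makes $W(R,0)$ finite. Hence $\hat z+w$ is a center vector, and $\mu-\hat z-w=\rho+(\beta_R-w)$. Projection onto the cube moves no center farther from any unit. The subroutines of Section 2.1 complete the proof. □

**Theorem 2 (Complexity)** *The algorithm runs in time $n\exp\big(O(D^{d+2}/\xi^d)\big)$. For fixed $\epsilon$, this is $n^{1+o(1)}$, uniformly in $k$.*

*Proof.* A nonzero entry of a summary has $2^{O(D)}$ possible positions and values. A cell therefore has $\exp(O(pD))$ summaries, and $pD=O(D^{d+2}/\xi^d)$. A bound of the same form holds for the number of choices in (2).

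Only $O(nL)$ cells contain a unit or a current center. In every other cell, $\beta_C$ and $\hat z$ vanish, so one table per level serves all of them by translation. During the traceback, such an empty cell need be entered only if it receives a center. This happens at most $n$ times per level.

Each arc lies within at most $L+1$ cells. The transportation problems in a round thus have total size $nL\exp(O(pD))$. The overhead of the subroutines, the number of rounds and the number of repetitions are all $2^{O(D)}$. Finally, $D=O(\log\log n+\log(1/\epsilon))$. □

### 3.3. Approximate optimality

We show that a round closes about a $1/L$ share of the gap to the optimum. Condition on the current plan $X$, and put $A=|X|$. Fix an optimal plan $X^*$, so that $|X^*|=\lambda\le A$. For the analysis only, apply steps 2 and 3 to $X^*$ as well, using the same hierarchy. This gives $\hat X^*$, $\hat z^*$ and $\rho^*$.

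The first lemma says that trimming is cheap and leaves bounded traffic.

**Lemma 1** *We have $\mathbb E|\hat X|_T=O(LA)$ and $\mathbb E\|\rho\|_T=O(\eta LA)$. Every cell $C$ is crossed by mass at most $LM$ of $\hat X$, and $|\rho(C)|<1$. The same holds for $\hat X^*$ and $\rho^*$.*

The second says that a few anchors suffice to locate this traffic.

**Lemma 2** *Each cell $C\neq R$ has a partition into at most $p$ cells, each at most $D+s$ levels below $C$, with the following property. Take the arcs of $\hat X$ and $\hat X^*$ that cross $C$, and move their ends in $C$ to the anchors of the parts containing them. The total mass times distance moved is at most*

$$
e(C)+4d\,\eta^2\ell(C),
$$

*where $e(C)\ge0$ and $\mathbb E\sum_Ce(C)=O(\xi A)$.*

The term $\eta^2\ell(C)$ is too large to be paid in every cell. The third lemma divides the passage from $\hat X$ to $\hat X^*$ into separate moves, which together pay it in sufficiently few cells.

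**Lemma 3** *The cells can be labeled quiet or busy, with the root quiet, so that*

$$
\mathbb E\sum_{C\text{ busy}}\ell(C)=O(LA/\eta). \tag{3}
$$

*Moreover, each quiet cell $Q$ of positive level has a flow $G_Q$ within $Q$ such that:*

1. *The measure $w_Q=-\partial G_Q$ is integral and satisfies $\hat z+w_Q\ge0$. It vanishes at every point of every quiet cell strictly inside $Q$.*
2. *$G_Q=F_Q^*-F_Q+H_Q$, where $F_Q$ and $F_Q^*$ are nonnegative flows within $Q$ with $\sum_QF_Q=\hat X$ and $\sum_QF_Q^*=\hat X^*$, and $\mathbb E\sum_Q|H_Q|_T=O(\eta LA)$.*
3. *Every cell is crossed by absolute mass at most $B-1$ of $G_Q$.*

Lemmas 1–3 are proven in Appendices B–D.

**Lemma 4** *The cost $A'$ of the plan returned by a round satisfies*

$$
\mathbb EA'\le\Big(1-\frac1L\Big)A+\frac{\lambda+O(\xi)A}{L}. \tag{4}
$$

*Proof.* We show that the table can imitate each move $G_Q$, and then combine the moves of one level.

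*The cells used by a move.* If $Q$ has no busy child, use the keep option at $Q$. Otherwise, split $Q$, and continue splitting busy cells until quiet cells or single points are reached. Let $\mathcal C_Q$ be the set of cells produced by these splits. It is empty in the first case.

A quiet cell is split only in its own move. A busy cell is split only in the move of its nearest quiet ancestor. The sets $\mathcal C_Q$ are therefore disjoint. Every cell that is split is busy or has a busy child, so (3) gives

$$
\mathbb E\sum_Q\sum_{C\in\mathcal C_Q}\ell(C)=O(LA/\eta). \tag{5}
$$

*The summaries.* For $C\in\mathcal C_Q$, take the arcs of $G_Q$ that cross $C$, and let $\pi_C$ be their divergence restricted to $C$. Its total is the integer $-w_Q(C)$. Move its mass to the anchors given by Lemma 2. Then round each value up or down to a multiple of $\eta^2/p$, preserving the total. The rounding changes the measure by at most $\eta^2\ell(C)$ in transportation norm. By part 3 of Lemma 3, the result is a summary $\sigma_C$. Put $\sigma_Q=\pi_Q=0$ and

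$$
Z_Q=|H_Q|+2\sum_{C\in\mathcal C_Q}\|\sigma_C-\pi_C\|.
$$

Since $F_Q$ and $F_Q^*$ are parts of $\hat X$ and $\hat X^*$, Lemma 2 bounds the cost of moving their ends. Moving the ends of $H_Q$ costs at most $|H_Q|_T$ over all cells together. Disjointness of the $\mathcal C_Q$ and (5) now give

$$
\mathbb E\sum_QZ_Q=O(\xi A)+O(\eta LA)+\eta^2\,O(LA/\eta)=O(\xi A). \tag{6}
$$

*The cost of a move.* Let $\hat X_Q$ be the part of $\hat X$ within $Q$, and let $Y=\hat X_Q+G_Q$. Because $F_Q$ is a part of $\hat X_Q$,

$$
|Y|\le|\hat X_Q|-|F_Q|+|F_Q^*|+|H_Q|.
$$

Consider the three kinds of cell met in the move.

* At a quiet cell $C$ where splitting stops, $w_Q$ vanishes. This also holds at $Q$ itself when all its children are quiet. The arcs of $Y$ within $C$ then have divergence $\beta_C-\pi_C$. The keep option costs at most $1+\eta$ times the sum of their cost and $\|\sigma_C-\pi_C\|$.
* At a single point $v$, the summary equals $-w_Q(v)$. The table entry is zero because $\hat z+w_Q\ge0$.
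* At a cell $C$ that is split, the arcs of $Y$ with home $C$ have divergence $\beta_C-\sum\beta_{C'}+\sum\pi_{C'}-\pi_C$. The last term in (2) is at most $1+\eta$ times the sum of their cost, $\|\sigma_C-\pi_C\|$ and $\sum\|\sigma_{C'}-\pi_{C'}\|$.

Every arc of $Y$ is counted once, and every summary error at most twice. Therefore

$$
W(Q,0)\le(1+\eta)\big(|\hat X_Q|-|F_Q|+|F_Q^*|+Z_Q\big). \tag{7}
$$

*Combining moves.* Fix a level $j\in\{1,\dots,L\}$. Split every cell above this level, using zero summaries. At level $j$, use (7) in the quiet cells and the keep option in the others. This gives

$$
W(R,0)\le(1+\eta)\Big(|\hat X|+\sum_{Q\text{ quiet, of level }j}\big(|F_Q^*|-|F_Q|+Z_Q\big)\Big).
$$

Average over $j$. Since $\sum_Q|F_Q|=|\hat X|\le A$ and $\sum_Q|F_Q^*|=|\hat X^*|\le\lambda$,

$$
W(R,0)\le(1+\eta)\Big[\Big(1-\frac1L\Big)A+\frac{\lambda+\sum_QZ_Q}{L}\Big].
$$

Now apply Theorem 1, Lemma 1 and (6). The remaining errors are $O(\eta LA)=O(\xi A/L)$, which proves (4). □

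**Theorem 3 (Approximate optimality)** *For every sample in $\mathbb R^d$ and every $k$ dividing $n$, the algorithm returns a fixed-size blocking which, with probability at least $1-1/n$, has cost at most $1+\epsilon$ times the minimum.*

*Proof.* Let $c$ be the constant in (4), and take $\xi\le1/(2c)$. Let $A_t$ be the cost after $t$ rounds. Iterating (4) gives

$$
\mathbb EA_T\le\frac{\lambda}{1-c\xi}+e^{-T/(2L)}A_0\le(1+(2c+1)\xi)\lambda.
$$

Since $A_T\ge\lambda$, Markov's inequality gives $A_T\le(1+(4c+2)\xi)\lambda$ with probability at least $1/2$. The repetitions reduce the failure probability to $1/n$. Undoing the reduction in Appendix A costs another factor $1+O(\xi)$, and the choice of $\xi$ completes the proof. □

### 3.4. Consequences for the design

Blockings are often compared by the average distance between units in the same block. The algorithm controls this measure too, with a ratio that stays bounded as $k$ grows.

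**Corollary 1** *For $k\ge2$, on the event in Theorem 3, the average within-block distance is at most $(1+\epsilon)(2-2/k)$ times its minimum over fixed-size blockings.*

*Proof.* Let $S$ be a block's total distance to its best center. Trying each unit as the center shows that $\sum_{i<j}|u_i-u_j|\ge kS/2$. The triangle inequality gives $\sum_{i<j}|u_i-u_j|\le(k-1)S$. Sum over blocks and apply Theorem 3. □

**Remark 1** *The objective also limits imbalance under every assignment. Suppose each block is divided equally among the arms, and let $f$ be 1-Lipschitz. Compare each arm's mean of $f$ with the mean over the block centers. This shows that the absolute difference between two arms' means, averaged over pairs of arms, is at most twice the mean distance from a unit to its center. The bound holds even if $f$ is an adjustment chosen after the outcomes are seen.*

## 4. Discussion

With low-dimensional covariates, exact block sizes, an additive objective and almost-linear run time are compatible, at any desired accuracy and for any block size. The same theorem applies wherever points must be divided into equal groups, as in forming equal strata for a survey.

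The result concerns what is computationally possible. The tables in step 4 are far too large to use as stated, and we have not implemented the algorithm. Threshold blocking [5] remains the practical method with a guarantee at scale.

The proof also has limits. It uses fixed dimension to keep the summaries small. It uses the triangle inequality, so it does not cover squared distances. It uses exactly equal sizes in Lemma 3, where two solutions must differ by moving whole centers, so it does not cover clustering with spare capacity. We do not know whether the factor $n^{o(1)}$ can be reduced to a power of $\log n$.

## Appendices

### A. Reduction to a lattice

Here $\lambda$ is the optimum of the original problem. In $O(n\log n)$ time, construct a graph on the units with $O(n)$ edges whose path distances are at most twice the Euclidean distances [20]. Let $\tau\ge0$ be the smallest number such that the edges of length at most $\tau$ form components whose sizes are all divisible by $k$. If $\tau=0$, dividing these components into blocks gives cost zero.

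Otherwise, some component formed by the edges shorter than $\tau$ has size not divisible by $k$. Every blocking must join one of its units to a unit outside it, at distance at least $\tau/2$. Dividing the components at threshold $\tau$ arbitrarily gives total distance at most $n^2\tau$. Hence

$$
\tau/2\le k\lambda\le n^2\tau.
$$

In each coordinate, sort the values and shorten every gap longer than $3n^2\tau$ to that length. A block that spans no such gap is merely translated. A block that spans one has total distance at least $3n^2\tau$, both before and after. The optimum, and all blockings within a factor two of it, are therefore unchanged.

The sample now lies in a cube of side $3n^3\tau$. Round it to a lattice of spacing $\xi\tau/(n\sqrt d)$. Each unit moves at most $\xi\tau/(2n)$, so the cost of any blocking changes by at most $\xi\lambda$. Restricting centers to lattice points in the cube adds at most another $\xi\lambda$.

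Rescale to unit spacing, and let $\Delta$ be the smallest power of two that is at least $3n^4\sqrt d/\xi+2$. For $\xi\le1/3$, the optimal total distance is now at least $n$. Every plan has total distance at most $n\sqrt d\,\Delta$, which gives the ratio stated in Section 2.2.

### B. Proof of Lemma 1

Put $S=\sum_P\ell(P)m(P)$. The ends of an arc $(u,v)$ are separated by at most $\sqrt d\,|u-v|$ axis-parallel hyperplanes at half-integer coordinates. The arc is counted in at most two cells of level $j$, and only if one of these hyperplanes belongs to the grid of level $j-1$. Its expected contribution per level and unit of mass is thus at most

$$
2\cdot\sqrt d\,2^j\cdot\sqrt d\,|u-v|\,2^{1-j}=4d\,|u-v|.
$$

Hence $\mathbb ES\le4dLA$.

Every arc with home $P$ is counted in $m(P)$, so $|\hat X|_T\le2S$. An arc of $\hat X$ that crosses $C$ has its home among the at most $L$ ancestors of $C$, and that home is not crowded. This gives the bound $LM$.

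Now condition on the hierarchy. Systematic sampling rounds $(\mu-\partial\hat X)(C)$ up or down and preserves its mean. In particular, $|\rho(C)|<1$. Let $z$ be the center vector of $X$. The number being rounded differs from the integer $z(C)$ by $\partial(X-\hat X)(C)$. Therefore

$$
\mathbb E|\rho(C)|\le\min\{1,\,2|\partial(X-\hat X)(C)|\}\le\sum_{\substack{P\supsetneq C\\ P\text{ crowded}}}\min\{1,\,2f_P(C)\},
$$

where $f_P(C)$ is the mass of the arcs with home $P$ that cross $C$.

There are $2^{dr}$ cells $r$ levels below $P$, and their values of $f_P$ sum to at most $2m(P)$. Treat $r\le D$ and $r>D$ separately. The contribution of a crowded cell $P$ to $\mathbb E\|\rho\|_T$ is at most

$$
\ell(P)\sum_{r\ge1}2^{-r}\min\{2^{dr},4m(P)\}\le\ell(P)\big(2^{dD}+4\eta\,m(P)\big)\le5\eta\,\ell(P)m(P).
$$

The last step uses $2^{dD}=\eta M<\eta\,m(P)$. Summing over $P$ and averaging over the hierarchy gives $\mathbb E\|\rho\|_T\le20d\,\eta LA$. The argument for $X^*$ is the same. □

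### C. Proof of Lemma 2

The idea is that the traffic through a fixed hyperplane can only grow as the cell around a given point grows. Between $\eta^2$ and $M$, it can double only $O(D)$ times.

**The partition.** Take one of the *untrimmed* plans $X$ or $X^*$, and an axis-parallel hyperplane $h$. For a set $K$ on one side of $h$, let $\omega_h(K)$ be the mass of the plan's arcs that cross $h$ and have an end in $K$.

Call a cell $K\subseteq C$ *dominant* if, for one of the two plans and one of the $2d$ face hyperplanes $h$ of $C$,

$$
\omega_h(K)>\omega_h(C)/2.
$$

Each level has at most $4d$ dominant cells.

Starting from $C$, split every cell reached that is dominant, has positive level, and lies fewer than $D$ levels below $C$. This produces at most $1+4dD\,2^d$ *primary* cells. Split each of these through $s$ further levels, stopping at single points. There are at most $p$ parts. A point in a primary cell $K$ is within $2^{-s}\ell(K)$ of its part's anchor, and it does not move at all if $K$ is a single point.

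Consider an arc of $\hat X$ or $\hat X^*$ with ends $u\in C$ and $v\notin C$, where $C$ has level $i$. We bound the distance moved by $u$ in three cases.

**Long arcs.** Suppose $2^i\le|u-v|$. Then $u$ moves at most $2^{-s}\sqrt d\,2^i$. The sum over all such levels is $O(2^{-s}|u-v|)$.

In the other two cases, $2^i>|u-v|$. Let $P$ be the arc's home, and choose a hyperplane $h$ that bisects $P$ and separates $u$ from $v$. It belongs to the level-$i$ grid and is less than $2^i$ from $u$, so it is a face hyperplane of $C$. Since the arc survived trimming, $\omega_h(C)\le m(P)\le M$, where both quantities refer to the arc's own plan.

**Short arcs on light faces.** Suppose $\omega_h(C)\le\eta^2$. Over both plans and all faces, these arcs have mass at most $4d\eta^2$. They account for the term $4d\,\eta^2\ell(C)$. We define $e(C)$ as the contribution of the other two cases.

**Short arcs on other faces.** Suppose $\eta^2<\omega_h(C)\le M$. Let $C_j$ be the level-$j$ cell containing $u$. The primary cell containing $u$ is a single point, or lies $D$ levels below $C$, or is not dominant. Hence $u$ moves at most

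$$
\sqrt d\,2^i\Big(\eta+2^{-s}\sum_{r=1}^{i}2^{-r}\,\mathbf 1\big[\omega_h(C_{i-r})\le\omega_h(C_i)/2,\ \ \eta^2<\omega_h(C_i)\le M\big]\Big). \tag{8}
$$

To take expectations, fix an arc of the untrimmed plan, an end $u$, and a half-integer hyperplane $h$ separating its ends. We charge (8) at every level $i<L$ for which $h$ belongs to the level-$i$ grid. This covers all actual contributions. Condition on the shift in the $d-1$ coordinates parallel to $h$. The level-$i$ charge then occurs with probability $2^{-i}$.

Consider the hierarchy that has the given shift in those coordinates and has $h$ in its grid at every level. Let $K_0\subset K_1\subset\cdots$ be its cells containing $u$. Whenever the level-$i$ charge occurs, $C_j=K_j$ for all $j\le i$. The numbers $a_j=\omega_h(K_j)$ form one nondecreasing sequence, which depends on neither $i$ nor the remaining coordinate of the shift. The expected sum of the charges is therefore at most

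$$
\sqrt d\,\Big(\eta L+2^{-s}\sum_{r\ge1}2^{-r}\,\#\{i:\ a_{i-r}\le a_i/2,\ \ \eta^2<a_i\le M\}\Big).
$$

Fix $r$. If two indices $i<i'$ in the set are congruent modulo $r$, then $a_{i'}\ge2a_{i'-r}\ge2a_i$. Each residue class thus contains at most $1+\log_2(M/\eta^2)=O(D)$ of the indices, and the set has size $O(rD)$. Since $\sum_rr2^{-r}=2$, the expected sum is $O(\eta L+2^{-s}D)=O(\xi)$.

There are at most $\sqrt d\,|u-v|$ choices of $h$. Multiplying by the arc's mass and summing over both ends of all arcs gives

$$
\mathbb E\sum_Ce(C)=O\big(\xi(|X|+|X^*|)\big)=O(\xi A).\qquad\square
$$

### D. Proof of Lemma 3

**A circulation.** Let $y$ be the tree flow with divergence $\rho^*-\rho$. Let $q$ be the tree flow with divergence $\hat z^*-\hat z$, written as separate arcs of unit mass, which we call *tokens*. A token starts where $\hat z^*$ has a surplus center and ends where $\hat z$ has one.

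Since $\mu=\partial\hat X+\rho+\hat z=\partial\hat X^*+\rho^*+\hat z^*$, the flow

$$
\Gamma=\hat X^*-\hat X+y+q
$$

has divergence zero. Regard $-\hat X$ as $\hat X$ with its arcs reversed, and keep the four families of arcs distinct. All masses in $\Gamma$ are then positive.

Let $\phi(C)$ be the mass of $\Gamma$ crossing $C$. The token mass crossing $C$ is $|\partial q(C)|$, which is at most the mass of the other three families crossing $C$. Lemma 1 therefore gives

$$
\phi(C)\le2(2LM+2)=B-1,\qquad \mathbb E|\Gamma|_T=O(LA),\qquad \mathbb E|y|_T=O(\eta LA). \tag{9}
$$

Call $C$ quiet if $\phi(C)\le\eta$, and busy otherwise. The root is quiet. Since $\sum_C\ell(C)\phi(C)=|\Gamma|_T$, the bound (3) follows.

**The moves.** Decompose $\Gamma$ into simple directed cycles with positive weights. Assign each cycle, and each token, to the smallest quiet cell that contains it. That cell has positive level. Let $\Gamma_Q$ and $q_Q$ be the sums of the cycles and of the tokens assigned to $Q$, and put

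$$
G_Q=\Gamma_Q-q_Q.
$$

This flow lies within $Q$, and $w_Q=-\partial G_Q=\partial q_Q$ is integral.

The tokens together remove $\max\{\hat z(v)-\hat z^*(v),0\}$ centers at a point $v$. Any subset of them therefore leaves $\hat z$ nonnegative. A token has mass $1>\eta$, so it cannot cross a quiet cell. If it has one end in a quiet cell $C\subsetneq Q$, it has both ends there and is not assigned to $Q$. This proves part 1.

On every arc, the absolute mass of $G_Q$ is at most the mass of $\Gamma$. Part 3 follows from (9).

Let $F_Q^*$ and $-F_Q$ be the parts of $\Gamma_Q$ on the arcs of $\hat X^*$ and $-\hat X$. Summed over $Q$, they recover these two flows. The remainder $H_Q$ lies on the arcs of $y$ and $q$. The arcs of $y$ contribute exactly $|y|_T$ to $\sum_Q|H_Q|_T$.

Finally, consider a token assigned to $Q$. A cycle through it is either assigned to $Q$ or leaves $Q$. The cycles that leave $Q$ have total weight at most $\phi(Q)\le\eta$. The token thus has absolute mass at most $\eta$ in $G_Q$, and total mass at most $\eta$ in all other moves. Hence

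$$
\sum_Q|H_Q|_T\le|y|_T+2\eta\,|q|_T.
$$

By (9), the expectation is $O(\eta LA)$, which proves part 2. □
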